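# Nonsmooth Minimax Optimization with Approximate Concavity: A Phase Transition at $d^{-1/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Luo (2026) showed that Goldstein saddle stationary points (GSSPs) of a Lipschitz problem $\min_x\max_y f(x,y)$ can be found with polynomially many queries when $f$ is concave in $y$. This paper asks what happens when the concavity inequality may fail by an additive defect $\alpha$. We show that the largest defect that polynomial algorithms tolerate is of order $d_y^{-1/2}$, up to polynomial factors in the accuracy $\epsilon$. Above this threshold, every randomized algorithm with a local oracle needs $2^{\Omega(\epsilon^{-2})}$ queries. This holds even for a vanishing perturbation of a smooth objective that is a strongly concave quadratic in $y$. We also give a recursive method that is polynomial below the threshold. For every defect up to order $\epsilon^4$, it uses $2^{\widetilde O(\epsilon^{-4})}$ first-order queries in any dimension. Thus a small loss of concavity makes the problem exponentially hard in the accuracy, but not in the dimension.

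## 1 Introduction

We study the stochastic minimax problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y)\triangleq\mathbb E[F(x,y;\xi)],\tag{1}$$
where $\mathcal X\subseteq\mathbb R^{d_x}$ and $\mathcal Y\subseteq\mathbb R^{d_y}$ are closed convex sets and $f$ is Lipschitz continuous. Shi and Luo (2026) introduced GSSPs as a convergence criterion for this problem. Their polynomial guarantees need neither smoothness nor weak convexity, so concavity in $y$ is the only structure left.

Some structure is necessary. General smooth min-max problems are intractable (Daskalakis et al., 2021; Bernasconi and Castiglioni, 2026; Bernasconi et al., 2026), unless one restricts the problem or changes the solution concept (Ostrovskii et al., 2021; Mangoubi and Vishnoi, 2021). Exact concavity, however, can be destroyed by an arbitrarily small modelling error.

One might expect such errors to be harmless. A single player can find a Goldstein stationary point with no convexity, at a dimension-free cost (Zhang et al., 2020). Moreover, a GSSP concerns slopes of size $\epsilon$ over distances $\delta$, which suggests that errors far below $\epsilon\delta$ should not matter. We therefore ask: *How far from concave can the objective be before GSSPs become hard to find?*

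We show that this expectation is false, and we determine how the tolerance depends on the dimension. Defects smaller than $\epsilon\delta$ by a factor of almost $\sqrt{d_y}$ already rule out polynomial algorithms (Theorem 1), and the exponent $1/2$ is exact (Corollary 3). Well above the threshold, the first-order complexity is still bounded independently of the dimension (Theorem 2). The fragility comes from nonsmoothness, since objectives that are smooth in $y$ have a dimension-free tolerance (Remark 1). Table 1 collects the bounds.

**Table 1.** Query complexity of finding a GSSP when $L=D_y=\Delta=1$, $\delta=\epsilon$ is small, and $d_x=d_y=d\ge\epsilon^{-8}$. Our upper bounds also hold for zeroth-order oracles, with an extra factor $d$.

| Concavity defect | Oracle | Complexity | Reference |
|---|---|---|---|
| $\alpha=0$ | 0th | $O(d^3\epsilon^{-10})$ | Shi and Luo (2026) |
| $\alpha\le\epsilon^{10}/\sqrt d$ | 1st | at most $\epsilon^{-O(1)}$ | Theorem 2 |
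| $\alpha\ge\epsilon^{-2}/\sqrt d$ | any local oracle | at least $2^{\Omega(\epsilon^{-2})}$ | Theorem 1 |
| $\alpha\le\epsilon^4/4000$ | 1st | at most $2^{\widetilde O(\epsilon^{-4})}$ | Theorem 2 |

**Paper Organization.** Section 2 fixes the setting. Section 3 gives the lower bound, and Section 4 gives the algorithm. Section 5 discusses the closest earlier results, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

This section states the assumptions, the stationarity criterion and two standard tools.

### 2.1 Assumptions

Let $\mathcal X_\delta$ and $\mathcal Y_\delta$ be the closed $\delta$-neighborhoods of $\mathcal X$ and $\mathcal Y$. Let $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$, and let $(x_0,y_0)$ be a given feasible point.

**Assumption 1.** On a neighborhood of $\mathcal X_\delta\times\mathcal Y_\delta$, each $F(\cdot,\cdot;\xi)$ is $L(\xi)$-Lipschitz, and $\mathbb E[L(\xi)^2]\le L^2$.

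**Assumption 2.** The set $\mathcal Y$ has diameter at most $D_y$, and $\Phi(x_0)-\inf_{\mathcal X}\Phi\le\Delta$.

We relax concavity in the sense of Hyers and Ulam (1952).

**Assumption 3 ($\alpha$-concavity).** For all $x\in\mathcal X_\delta$, $y_1,y_2\in\mathcal Y_\delta$ and $s\in[0,1]$,
$$f(x,sy_1+(1-s)y_2)\ge sf(x,y_1)+(1-s)f(x,y_2)-\alpha.$$

Algorithms query points of $\mathcal X_\delta\times\mathcal Y_\delta$. We consider three oracles.

- A *zeroth-order* call evaluates $F(\cdot,\cdot;\xi)$ at two points with one fresh sample $\xi$.
- A *first-order* call also returns the partial gradients, where they exist.
- A *local oracle* returns any information determined by $f$ on arbitrarily small neighborhoods of the query. This includes exact values and all derivatives.

### 2.2 Goldstein Saddle Stationary Points

The Goldstein subdifferential $\partial_\delta f(z)$ is the convex hull of the Clarke subdifferentials at points within distance $\delta$ of $z$. It is convex and compact.

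**Definition 1 (Shi and Luo, 2026).** A feasible point $(x,y)$ is an $(\eta_x,\eta_y,\delta,\epsilon)$-GSSP if there are $g,g'\in\partial_\delta f(x,y)$ for which
$$G_x=\frac{x-\Pi_{\mathcal X}(x-\eta_xg_x)}{\eta_x}\qquad\text{and}\qquad G_y=\frac{\Pi_{\mathcal Y}(y+\eta_yg'_y)-y}{\eta_y}$$
both have norm at most $\epsilon$.

We write *$(\delta,\epsilon)$-GSSP* when $\eta_x=\eta_y=\delta/\epsilon$. Our lower bound also covers all smaller stepsizes. Our upper bound covers all larger ones, and smaller ones after decreasing $\delta$. The lower bound allows $g\ne g'$, while the algorithm achieves $g=g'$.

### 2.3 Randomized Smoothing and Online Gradient Ascent

For a function $q$ on $\mathbb R^k$, let $q_\nu(z)$ be its average over the ball of radius $\nu$ around $z$.

**Proposition 1 (Lin et al., 2022).** Suppose $q$ satisfies Assumption 1 on the $\nu$-neighborhood of a convex set. On that set:

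- (a) $|q_\nu-q|\le\nu L$ and $\nabla q_\nu(z)\in\partial_\nu q(z)$.
- (b) $\nabla q_\nu$ is $(c_0\sqrt kL/\nu)$-Lipschitz, for an absolute constant $c_0$.
- (c) One zeroth-order call gives an unbiased estimator of $\nabla q_\nu(z)$ with second moment $O(kL^2)$.

One first-order call at a uniform point of the ball gives such an estimator with second moment at most $L^2$.

**Proposition 2 (Zinkevich, 2003).** Let $\mathcal K$ be a closed convex set within distance $r$ of $p_1\in\mathcal K$. If $\|g_t\|\le G$ and $p_{t+1}=\Pi_{\mathcal K}(p_t+rg_t/(G\sqrt T))$, then every $p\in\mathcal K$ satisfies
$$\frac1T\sum_{t=1}^T\langle g_t,p-p_t\rangle\le \frac{rG}{\sqrt T}.$$

## 3 The Lower Bound under Approximate Concavity

We first construct an objective that reveals exponentially many directions one at a time. We then show that every GSSP is correlated with the last of them.

### 3.1 The Hard Instance

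We work with $\delta=\epsilon=10^{-3}$ and rescale afterwards. Fix an integer $n\ge2$, and let $d_x,d_y\ge Cn^4$ for a large absolute constant $C$. Set $R=15\sqrt n$. Let $\mathcal X$ and $\mathcal Y$ be the balls of radii $R$ and $100R$ centered at the origin.

**Coordinates.** Take a complete binary tree with $n$ levels. For each node $v$, draw independent uniform unit vectors $a_v\in\mathbb R^{d_x}$ and $b_v\in\mathbb R^{d_y}$. Write $x_v=\langle a_v,x\rangle$ and $y_v=\langle b_v,y\rangle$.

A depth-first traversal of the tree has $m=2^{n+1}-2$ events. It enters $v$ at time $\mathrm{in}(v)$ and leaves $v$ at time $\mathrm{out}(v)$. We order the coordinates by these times:
$$z_{\mathrm{in}(v)}=x_v,\qquad z_{\mathrm{out}(v)}=y_v.$$

**A smooth objective.** Fix $C^\infty$ functions with the following properties:

- $\psi_1=0$ on $(-\infty,4]$, $\psi_1=7$ on $[5,\infty)$, and $0\le\psi_1'\le14$.
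- $\psi_2=0$ on $(-\infty,2]$, $\psi_2(t)=30t-75$ on $[3,\infty)$, and $0\le\psi_2'\le30$.
- $\rho=1$ on $(-\infty,0.005]$, $\rho=0$ on $[0.01,\infty)$, and $0\le\rho\le1$.

Let $P_v=\psi_1(x_{\mathrm{parent}(v)})$, with $P_v=7$ at the root. Define
$$f_0(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2-\sum_vP_v(1+x_v)+\sum_v\psi_2(x_v)\,y_v.$$
A node with large $x_v$ drives its children up, and $y_v$ acts as a brake on $v$. The function $f_0$ is smooth and $1$-strongly concave in $y$.

**Locks.** Put $\zeta_x=4\sqrt{n/d_x}$ and $w_x=101R\zeta_x$, and define $\zeta_y,w_y$ in the same way. Let $w_k=w_x$ for entering events and $w_k=w_y$ for leaving events. Define
$$c_k=\min\{\max\{z_k+w_k,0\},2w_k\},\qquad \chi_1=0,\qquad\chi_k=\min_{l\ge k-1}\rho(z_l)\quad(k\ge2).$$
Set $\tilde z_k=z_k-\chi_kc_k$. When $\chi_k=1$, the function $\tilde z_k$ is constant on the thin slab $|z_k|<w_k$, which hides the $k$-th direction. The lock opens once $z_{k-1}$ or a later coordinate reaches $0.01$.

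With $\tilde x_v=\tilde z_{\mathrm{in}(v)}$ and $\tilde y_v=\tilde z_{\mathrm{out}(v)}$, the hard objective is
$$f(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2-\sum_vP_v(1+\tilde x_v)+\sum_v\psi_2(x_v)\,\tilde y_v.\tag{2}$$

In chain constructions for minimization, every link uses up part of the initial gap, so chains are short. Here entering a node lowers the objective, and braking it restores the value. Only one path of the tree is active at a time. This is how a chain of length $m$ fits into a ball of radius $O(\sqrt n)$.

### 3.2 The Complexity Analysis for the Hard Instance

Let $\mathcal E$ be the event that $|\langle a_u,a_v\rangle|\le\zeta_x$ and $|\langle b_u,b_v\rangle|\le\zeta_y$ for all $u\ne v$. Let $\Omega=\{(x,y):\|x\|<2R,\ \|y\|<200R\}$. The first lemma places $f$ in our problem class.

**Lemma 1.** On $\mathcal E$, the restriction of $f$ to $\Omega$ is $O(\sqrt n)$-Lipschitz and $O(n^2/\sqrt{d_y})$-concave in $y$. It satisfies $|f-f_0|=O(n^2/\sqrt{\min\{d_x,d_y\}})$.

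The main step is to exclude stationary points along the entire chain, including those on the boundary.

**Lemma 2.** On $\mathcal E$, every $(\eta_x,\eta_y,10^{-3},10^{-3})$-GSSP of $f$ with $\eta_x,\eta_y\le1$ has $z_m\ge0.01$.

These lemmas give the lower bound.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $\delta,\epsilon>0$, $n\ge2$ and $d_x,d_y\ge Cn^4$. There is a distribution over noiseless instances of (1), on two fixed balls, that satisfy Assumptions 1–3 with
$$L=C\epsilon\sqrt n,\qquad D_y=C\delta\sqrt n,\qquad\Delta=Cn\epsilon\delta,\qquad\alpha=\frac{Cn^2\epsilon\delta}{\sqrt{d_y}}.$$
On this distribution, any randomized algorithm making at most $2^n$ local oracle calls outputs a $(\delta,\epsilon)$-GSSP with probability at most $2^{-n}$.

If $d_x\ge d_y$, each objective is also uniformly within $\alpha$ of a $C^\infty$ function whose Hessian in $y$ is $-(\epsilon/\delta)I$.

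## 4 Finding Approximate GSSPs under Approximate Concavity

We now describe an algorithm that does not need to solve the inner maximization problem, and then bound its cost.

### 4.1 Recursive Lifting Descent Ascent

Assume $\epsilon\le L$ and $\delta\le D_y$. Set
$$\kappa=\frac{LD_y}{\epsilon\delta},\quad\mu=\frac{\epsilon}{4D_y},\quad\lambda=\frac1{100\kappa},\quad\gamma=\frac{\lambda\epsilon\delta}{40},\quad\nu=\frac\gamma L,\quad T=\Big\lceil\frac{100L^2}{\epsilon^2}\Big\rceil,$$
$$M=\frac{c_0\sqrt{d_y}L}{\nu},\qquad H=6\gamma+\min\Big\{2LD_y,\frac{\alpha M}\mu\Big\}.$$
Normalize $f(x_0,y_0)=0$, and define
$$h(x,y)=f(x,y)-\frac\mu2\|y-y_0\|^2,\qquad V(x)=\max_{y\in\mathcal Y}h(x,y).$$
The algorithm uses minibatch estimates. We call a value estimate $\hat h$ *accurate* if its error is at most $\gamma$. We call a gradient estimate accurate if its error is at most $\gamma/D_y$.

**The subroutine Ascend$(x)$.** Let $\phi$ be the $\nu$-smoothing of $f(x,\cdot)$ in $y$ alone, and let $\tilde\phi=\phi-\frac\mu2\|\cdot-y_0\|^2$. Starting at $y_0$, run the iteration of Proposition 2 on $\mathcal Y$ with estimates of $\nabla\tilde\phi$. Use $r=D_y$, $G=2L$ and $\lceil(2LD_y/\gamma)^2\rceil$ steps. Return the iterate with the largest $\hat h(x,\cdot)$, together with that estimate.

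**The subroutine Lift$(x,\tau)$.** Ascend may stop far below $V(x)$. Lift tries to reach a target value $\tau$ at $x$ by asking for slightly lower targets at nearby points. Each answer either improves the current $y$ or contributes a gradient to a stationarity certificate. The nearby points are chosen by online gradient ascent on
$$\mathcal K(x,y)=\{(u,v)\in\mathcal X\times\mathcal Y:\|u-x\|\le\delta,\ \|v-y\|\le\delta\}.$$
The top-level target is unattainable, which forces the recursion to find a certificate or a better starting point.

**Algorithm 1: Recursive Lifting Descent Ascent (RLDA).** Let the global variable $\theta_0$ be the estimate returned by Ascend$(x_0)$. Start the first phase by calling Lift$(x_0,\theta_0+H+2\gamma)$. The procedure Lift$(x,\tau)$ is as follows.

1. Set $(y,\theta)\leftarrow$ Ascend$(x)$.
2. If $\theta<\theta_0-\gamma$, discard all pending calls, set $\theta_0\leftarrow\theta$, and start a new phase with Lift$(x,\theta_0+H+2\gamma)$.
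3. If $\theta\ge\tau$, return $y$. Otherwise set $(u_1,v_1)=(x,y)$.
4. For $t=1,\dots,T$:
   - (a) Set $x'=x+\lambda(u_t-x)$ and $y'=\mathrm{Lift}(x',\theta-\gamma)$.
   - (b) Set $y^-=(1-\lambda)y'+\lambda y$ and $y^+=(1-\lambda)y'+\lambda v_t$.
   - (c) If some $p\in\{y^+,(y+y')/2\}$ has $\hat h(x,p)\ge\theta+\gamma$, set $(y,\theta)\leftarrow(p,\hat h(x,p))$ and go to Line 3.
   - (d) Let $g_t$ be the average of $\nabla f_\nu$ over the segment from $(x',y^-)$ to $(x,y^+)$. Compute an estimate $\hat g_t$.
   - (e) Set $(u_{t+1},v_{t+1})=\Pi_{\mathcal K(x,y)}\big((u_t,v_t)+\frac{\delta}{L\sqrt{2T}}(-\hat g_{t,x},\hat g_{t,y})\big)$.
5. Stop the whole algorithm and output $(x,y)$.

### 4.2 The Complexity Analysis for RLDA

In the next two lemmas, Assumptions 1–3 hold with $\alpha\le\gamma$, and all estimates are accurate. The first lemma is the only place where the dimension affects the recursion.

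**Lemma 3.** The output $(y,\theta)$ of Ascend$(x)$ satisfies $\theta\ge V(x)-H$.

**Lemma 4.** If Line 5 is reached, then $(x,y)$ is an $(\eta_x,\eta_y,\delta,\epsilon)$-GSSP for all $\eta_x,\eta_y\ge\delta/\epsilon$.

The recursion has depth $O(H/\gamma)$, which gives the following bound.

**Theorem 2.** Suppose Assumptions 1–3 hold with $\epsilon\le L$, $\delta\le D_y$ and $\alpha\le\epsilon\delta/(4000\kappa)$. Let
$$Q=2+\kappa+\frac{\Delta}{\epsilon\delta},\qquad\omega=\frac{\alpha\sqrt{d_y}}{\epsilon\delta}.$$
With probability at least $0.9$, RLDA outputs a $(\delta,\epsilon)$-GSSP within
$$Q^{O(1+\min\{\kappa^2,\ \kappa^4\omega\})}$$
stochastic first-order calls. With a stochastic zeroth-order oracle, the bound is multiplied by $d_x+d_y$.

Together, the two theorems locate the transition.

**Corollary 3.** Let $L=D_y=\Delta=1$ and $d_x=d_y=d$, and let $\delta=\epsilon$ be below a small absolute constant.

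- (a) Fix $\beta\ge0$. There exist a constant $p>0$ and a $\mathrm{poly}(d,1/\epsilon)$-query algorithm for all instances with $\alpha\le\epsilon^pd^{-\beta}$ if and only if $\beta\ge1/2$.
- (b) If $\epsilon^{-2}/\sqrt d\le\alpha\le\epsilon^4/4000$, the randomized first-order complexity lies between $2^{\Omega(\epsilon^{-2})}$ and $2^{O(\epsilon^{-4}\log(1/\epsilon))}$.

**Remark 1.** If $\nabla_yf(x,\cdot)$ is $\ell$-Lipschitz on $\mathcal Y_\delta$, the proof of Lemma 3 applies with $M=\ell$. RLDA is then polynomial whenever $\alpha\le\gamma\min\{1,\mu/\ell\}$. This tolerance does not involve the dimension.

## 5 Comparison with Related Work

To our knowledge, GSSPs have not been studied under approximate concavity. The closest results and the ideas we borrow are as follows.

1. **Concave objectives.** Shi and Luo (2026) treat $\alpha=0$ with explicit rates. Theorem 2 extends polynomial solvability to a positive defect, but we have not optimized its exponent. Theorem 1 limits every such extension.

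2. **General min-max lower bounds.** Bernasconi et al. (2026) prove that smooth problems on cubes need $2^{d^{\Omega(1)}}$ queries at inverse polynomial accuracy. A bounded function is $\alpha$-concave with $\alpha$ equal to its oscillation, but this observation gives hardness only for defects larger than $\epsilon\delta$. In Theorem 1, the ratio $\alpha/(\epsilon\delta)$ tends to zero as $d_y$ grows and the other parameters stay fixed. By Remark 1, no uniformly smooth family can do this.

3. **Approximately convex optimization.** Belloni et al. (2015), Singer and Vondrák (2015), and Risteski and Li (2016) study global optimization, where the scale $d^{-1/2}$ also appears. We borrow from this literature the ideas of hiding a slope in a thin slab and removing a defect by smoothing. Its lower bounds do not imply ours. When $f$ does not depend on $x$, stationary points can be found with polynomially many queries for every $\alpha$ (Liu et al., 2024).

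4. **Goldstein stationarity.** The exponential lower bounds of Kornowski (2026) and Ding and Yuan (2026) concern deterministic minimization, whereas ours allows randomization. Our use of an online learner with segment-averaged gradients comes from Cutkosky et al. (2023). Its combination with a small smoothing radius follows Kornowski and Shamir (2024).

5. **Chain constructions.** Revealing random directions one at a time is a standard technique (Woodworth and Srebro, 2016; Carmon et al., 2020). The new ingredient is the two-player traversal of a tree, which makes the chain exponentially long.

## 6 Conclusion and Future Directions

Polynomial algorithms for GSSPs tolerate a concavity defect of order $d_y^{-1/2}$ and no more, up to polynomial factors in the accuracy. Over a wide range of larger defects, the complexity is exponential in a power of $1/\epsilon$ and bounded independently of the dimension.

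Our bounds do not match in their powers of $\epsilon$, either for the location of the threshold or in Corollary 3(b). Closing these gaps remains open, as does finding the largest defect that permits a dimension-free bound.

## Appendix A. Proofs for Results in Section 3

Write $\zeta=\max\{\zeta_x,\zeta_y\}$ and $w=\max\{w_x,w_y\}$. All constants hidden in $O(\cdot)$ are absolute and independent of $C$. Since $d_x,d_y\ge Cn^4$, we can make $n\zeta$ and $nw$ smaller than any given constant by increasing $C$.

### A.1 Proof of Lemma 1

**Sparsity.** On $\mathcal E$, the Gram matrix of $\{a_v\}_{v\in S}$ has norm at most $2$ whenever $|S|\le1/\zeta$, by Gershgorin's theorem. Hence
$$\sum_{v\in S}x_v^2\le2\|x\|^2,\qquad\Big\|\sum_{v\in S}q_va_v\Big\|^2\le2\sum_{v\in S}q_v^2\tag{3}$$
for all real $q_v$. The same bounds hold for the vectors $b_v$.

Fix a point of $\Omega$, and let $A=\{v:x_v\ge2\}$. By (3), every subset of $A$ of size at most $1/\zeta$ has size at most $2R^2$. Since $1/\zeta\ge6R^2+1$, we get $|A|\le2R^2$. Thus (3) applies to the set $A^+$ consisting of the root, $A$ and the children of $A$, and $|A^+|=O(n)$.

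The coefficient $P_v$ vanishes outside $A^+$. The coefficient $\psi_2(x_v)$ vanishes outside $A$ and is at most $30x_v\le15x_v^2$ on $A$. Therefore
$$\sum_vP_v+\sum_v\psi_2(x_v)=O(n).\tag{4}$$

**Approximate concavity.** We have
$$f-f_0=\sum_vP_v\,c_{\mathrm{in}(v)}\chi_{\mathrm{in}(v)}-\sum_v\psi_2(x_v)\,c_{\mathrm{out}(v)}\chi_{\mathrm{out}(v)}.$$
Both sums are nonnegative. By (4), they are $O(nw_x)$ and $O(nw_y)$, which proves the bound on $|f-f_0|$.

Fix $x$, and let $B=\sup|\rho''|$. Each function $\chi_k-\frac B2\|y\|^2$ is concave in $y$, being a minimum of concave functions. In the first sum, the coefficients of the $\chi_k$ are nonnegative, do not depend on $y$, and total $O(nw_x)\le1/B$. So $f_0$ plus the first sum is concave in $y$. Subtracting the second sum creates a defect of at most $O(nw_y)=O(n^2/\sqrt{d_y})$.

**Gradients.** Call a point *regular* if every $\chi_k$ and $c_k$ is differentiable there. Almost every point is regular. At a regular point,
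$$\nabla\tilde z_k=e_k\nabla z_k-c_k\nabla\chi_k,\qquad e_k=1-\chi_k\mathbf 1\{|z_k|<w_k\}\in[0,1].$$
It follows that
$$\nabla_xf=x-\sum_vs_va_v+r_x,\qquad\nabla_yf=-y+\sum_vt_vb_v+r_y,\tag{5}$$
where
$$s_v=e_{\mathrm{in}(v)}P_v+\psi_1'(x_v)\sum_{u\text{ child of }v}(1+\tilde x_u)-\psi_2'(x_v)\tilde y_v,\qquad t_v=e_{\mathrm{out}(v)}\psi_2(x_v).\tag{6}$$
The remainder $(r_x,r_y)$ collects the terms containing $\nabla\chi_k$. Each $\chi_k$ is $O(1)$-Lipschitz and $c_k\le2w$, so (4) gives $\|(r_x,r_y)\|=O(nw)$.

The vectors $s$ and $t$ are supported on $A^+$, and $\psi_1'(x_v)=\psi_2'(x_v)=0$ outside $A$. By (3) and (6),
$$\|s\|_2+\|t\|_2=O(\sqrt n),\qquad\|s\|_1+\|t\|_1=O(n).\tag{7}$$
Now (3) and (5) give $\|\nabla f\|=O(\sqrt n)$ almost everywhere in $\Omega$. Since $f$ is locally Lipschitz and $\Omega$ is convex, the Lipschitz bound follows. ∎

### A.2 Proof of Lemma 2

Take $C$ so large that $2w$, $\|(r_x,r_y)\|$, $\zeta\|s\|_1$ and $\zeta\|t\|_1$ are all at most $0.001$ at regular points of $\Omega$.

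Let $(\hat x,\hat y)$ be a GSSP with certificates $g,g'$. Put
$$x=\Pi_{\mathcal X}(\hat x-\eta_xg_x),\qquad y=\Pi_{\mathcal Y}(\hat y+\eta_yg_y').$$
Then $\|x-\hat x\|\le0.001$ and $\|y-\hat y\|\le0.001$. The optimality conditions of the projections give $\sigma_x,\sigma_y\ge0$ such that
$$\|g_x+\sigma_xx\|\le0.001,\qquad\|g_y'-\sigma_yy\|\le0.001.$$
Each multiplier is zero unless the corresponding point lies on the boundary.

Let $U$ be the set of regular points within distance $0.004$ of $(x,y)$. Removing a null set does not change the limiting-gradient formula for the Clarke subdifferential (Clarke, 1990, Theorem 2.5.1). Hence $g$ and $g'$ lie in the closed convex hull of $\nabla f(U)$.

Approximate each of them to within $0.001$ by a finite convex combination, and apply (5). This gives a convex combination $\bar s$ of the values of $s$ on $U$, and a convex combination $\bar t$ of the values of $t$ on $U$, with
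$$\Big\|(1+\sigma_x)x-\sum_v\bar s_va_v\Big\|\le0.007,\qquad\Big\|(1+\sigma_y)y-\sum_v\bar t_vb_v\Big\|\le0.007.\tag{8}$$
Taking inner products with $a_v$ and $b_v$ gives, for every node $v$,
$$|(1+\sigma_x)x_v-\bar s_v|\le0.01,\qquad|(1+\sigma_y)y_v-\bar t_v|\le0.01.\tag{9}$$
Below, coordinates refer to $(x,y)$ unless we write "on $U$". On $U$, both $z_k$ and $\tilde z_k$ are within $0.005$ of the value of $z_k$ at $(x,y)$.

**Step 1: the constraint on $y$ is inactive.** On $U$, (3) gives $\|\sum_vt_vb_v\|\le60(R+1)$. So (8) yields $\|y\|<100R$, and $\sigma_y=0$. Since $t_v\ge0$, (9) gives $y_v\ge-0.01$. Hence
$$-\psi_2'(x_v)\tilde y_v\le0.6\quad\text{on }U.\tag{10}$$

**Step 2: every $x_v$ lies in $[-0.01,8]$.** If $x_v<-0.01$, then $s_v=e_{\mathrm{in}(v)}P_v\ge0$ on $U$, contradicting (9). If $x_v>8$, then $\psi_1'(x_v)=0$ and $s_v\le7.6$ on $U$, again contradicting (9).

Thus $0\le1+\tilde x_u\le10$ on $U$ for every node $u$. By (6),
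$$e_{\mathrm{in}(v)}P_v-\psi_2'(x_v)\tilde y_v\ \le\ s_v\ \le\ 287-\psi_2'(x_v)\tilde y_v\quad\text{on }U.\tag{11}$$

Let $j$ be the largest index with $z_j\ge0.02$, and let $j=0$ if there is none. Suppose for contradiction that $j<m$. For every $k\le j+1$, we then have $\chi_k=0$ and $e_k=1$ on $U$.

**Step 3: if $\mathrm{out}(v)\le j+1$, then $x_v<3.5$.** Otherwise $t_v\ge15$ and $\psi_2'(x_v)=30$ on $U$. By (9) and Step 1, $\tilde y_v\ge14$ on $U$. Then (11) gives $s_v\le287-420<0$ on $U$, contradicting (9).

**Step 4: the constraint on $x$ is inactive.** Call $v$ *open* if $\mathrm{in}(v)\le j<\mathrm{out}(v)$. The open nodes form a possibly empty path from the root. Every other node has $x_v<3.5$, by Step 3 or by the choice of $j$. For such a node, $\psi_1(x_v)=\psi_1'(x_v)=0$ on $U$.

Let $S$ consist of the root and the children of open nodes. It contains every open node, and $|S|\le3n$. For $v\notin S$, we have $s_v=-\psi_2'(x_v)\tilde y_v\le0.6$ on $U$, by (10). So $x_v\le0.61$ by (9), and therefore $s_v=0$ on $U$.

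For $v\in S$, Step 2 and (9) give
$$\bar s_vx_v\le(1+\sigma_x)x_v^2+0.01|x_v|\le65(1+\sigma_x).$$
Taking the inner product with $x$ in (8), we obtain $\|x\|^2\le195n+0.007\|x\|$. Hence $\|x\|<15\sqrt n=R$, and $\sigma_x=0$.

**Step 5: the contradiction.** Consider the nodes with $\mathrm{in}(v)\le j+1\le\mathrm{out}(v)$. They form a path from the root. Each has $y_v<0.02$, by the choice of $j$. On $U$, it therefore has $\tilde y_v\le0.025$ and $e_{\mathrm{in}(v)}=1$.

If such a node has $P_v=7$ on $U$, then (11) gives $s_v\ge6.25$ on $U$. So $x_v\ge6$ by (9) and Step 4, and its children have $P_u=7$ on $U$. By induction from the root, every node of the path has $x_v\ge6$.

Event $j+1$ concerns a node $v$ of this path. If it enters $v$, then $z_{j+1}\ge6$, contradicting the choice of $j$. If it leaves $v$, then $x_v\ge6$ contradicts Step 3.

Thus $j=m$, and $z_m\ge0.02-0.001$ at $(\hat x,\hat y)$. ∎

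### A.3 Proof of Theorem 1

For a uniform unit vector $a\in\mathbb R^k$ and a fixed unit vector $p$, we have $\mathbb P(|\langle a,p\rangle|\ge t)\le2e^{-kt^2/2}$ (Ball, 1997, Lemma 2.2). A union bound gives
$$\mathbb P(\mathcal E^c)\le\pi_n\triangleq2m^2e^{-8n}.$$

Let $f^{(i)}$ be the function (2) with the vectors of all events after time $i$ replaced by zero. Suppose a point satisfies
$$|z_k|<w_k\quad\text{for all }k\ge i.\tag{12}$$
Then $f=f^{(i)}$ near that point. Indeed, in both functions and throughout a neighborhood, $\rho(z_k)=1$ and $\psi_1(z_k)=\psi_2(z_k)=0$ for all $k\ge i$. So all the $\chi_k$ agree, and $\tilde z_k=-w_k$ in both functions for $k>i$.

Fix the random seed of the algorithm and regard its output as one more query. There are at most $2^n+1\le m$ queries. Run the algorithm with its $i$-th query answered using $f^{(i)}$.

In this run, the $i$-th query depends only on the vectors of events $1,\dots,i-1$. Both of its blocks have norm at most $101R$. By independence and a union bound, with probability at least $1-\pi_n$ the $i$-th query satisfies (12) for every $i$. In that case the run coincides with the run on $f$, and the output has $|z_m|<w_y<0.01$.

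Now draw the vectors conditionally on $\mathcal E$. By Lemma 2, the success probability is at most
$$\frac{\pi_n}{1-\pi_n}\le16\,(4e^{-8})^n\le2^{-n}.$$

Lemma 1 gives the Lipschitz constant, the defect and the distance to $f_0$. Both diameters are $O(\sqrt n)$. Since $\Phi$ is $O(\sqrt n)$-Lipschitz, the initial gap is $O(n)$.

For general $\delta$ and $\epsilon$, use the objective $z\mapsto10^6\epsilon\delta\,f(z/(10^3\delta))$ and dilate the feasible sets by $10^3\delta$. This multiplies gradients by $10^3\epsilon$ and stepsizes by $\delta/\epsilon$, which gives the stated parameters. ∎

## Appendix B. Proofs for Results in Section 4

### B.1 Proof of Lemma 3

Averaging Assumption 3 shows that $\phi$ is $\alpha$-concave on $\mathcal Y$. By Proposition 1, its gradient is $M$-Lipschitz. For $y,y^*\in\mathcal Y$ and $s\in(0,1]$, we therefore have
$$s(\phi(y^*)-\phi(y))-\alpha\le\phi(y+s(y^*-y))-\phi(y)\le s\langle\nabla\phi(y),y^*-y\rangle+\frac{Ms^2}2\|y^*-y\|^2.$$
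Take $s=\min\{1,\mu/M\}$ and divide by $s$. The regularizer absorbs the quadratic term, so
$$\tilde\phi(y^*)-\tilde\phi(y)\le\langle\nabla\tilde\phi(y),y^*-y\rangle+\alpha+\frac{\alpha M}\mu.$$

Let $y^*$ maximize $h(x,\cdot)$, and average this inequality over the iterates. The estimated gradients have norm at most $2L$. By Proposition 2 and accuracy, the average inner product is at most $2\gamma$.

Since $|\tilde\phi-h(x,\cdot)|\le\gamma$ and $\alpha\le\gamma$, some iterate has value at least $V(x)-5\gamma-\alpha M/\mu$. Every point of $\mathcal Y$ also has value at least $V(x)-2LD_y$. Estimating the value loses at most $\gamma$ more. ∎

### B.2 Proof of Lemma 4

Consider any round $t$ of the final pass through Line 4. The recursive call met its target, and the test in Line 4(c) failed. By accuracy,
$$h(x,y)\ge\theta-\gamma,\qquad h(x',y')\ge\theta-2\gamma,\qquad\max\Big\{h(x,y^+),\,h\Big(x,\frac{y+y'}2\Big)\Big\}\le\theta+2\gamma.\tag{13}$$

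**The gradient $g_t$ belongs to $\partial_\delta f(x,y)$.** Since $\|x'-x\|\le\lambda\delta$, we have $h(x,y')\ge\theta-2\gamma-L\lambda\delta$. Assumption 3 at the midpoint and (13) give
$$\frac\mu8\|y-y'\|^2\le h\Big(x,\frac{y+y'}2\Big)-\frac{h(x,y)+h(x,y')}2+\alpha\le\frac92\gamma+\frac12L\lambda\delta\le\frac58L\lambda\delta.$$
So $\|y-y'\|^2\le20\kappa\lambda\delta^2=\delta^2/5$. The segment in Line 4(d) therefore lies within distance $\delta/2+\lambda\delta\le\delta-\nu$ of $(x,y)$. By Proposition 1(a), $g_t\in\partial_\delta f(x,y)$.

**The learner gains little in each round.** Apply Assumption 3 at $x'$. Using (13) and $L\lambda^2\delta\le\gamma$, we get
$$h(x',y^-)\ge(1-\lambda)(\theta-2\gamma)+\lambda(\theta-\gamma-L\lambda\delta)-\alpha\ge\theta-4\gamma.$$
Hence $h(x,y^+)-h(x',y^-)\le6\gamma$.

The regularizer is $(\epsilon/4)$-Lipschitz on $\mathcal Y$. Also $\|y^+-y^-\|\le\lambda\delta$ and $|f_\nu-f|\le\gamma$. It follows that
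$$f_\nu(x,y^+)-f_\nu(x',y^-)\le8\gamma+\frac{\lambda\epsilon\delta}4\le\frac{\lambda\epsilon\delta}2.\tag{14}$$
Define $\ell_t(u,v)=\langle g_{t,x},x-u\rangle+\langle g_{t,y},v-y\rangle$. Since $x-x'=\lambda(x-u_t)$ and $y^+-y^-=\lambda(v_t-y)$, the left side of (14) equals $\lambda\ell_t(u_t,v_t)$. Thus $\ell_t(u_t,v_t)\le\epsilon\delta/2$.

**The average gradient is a certificate.** Let $g=\frac1T\sum_tg_t\in\partial_\delta f(x,y)$. Apply Proposition 2 with $r=\sqrt2\delta$ and $G=2L$, and note that $\|\hat g_t-g_t\|\le\epsilon/4000$. Every $(u,v)\in\mathcal K(x,y)$ then satisfies
$$\langle g_x,x-u\rangle+\langle g_y,v-y\rangle\le\frac{\epsilon\delta}2+\frac{2\sqrt2L\delta}{\sqrt T}+\frac{2\sqrt2\,\epsilon\delta}{4000}\le\epsilon\delta.\tag{15}$$

Suppose $\|G_x\|>\epsilon$ for some $\eta_x\ge\delta/\epsilon$. Then $u=x-\delta G_x/\|G_x\|$ lies between $x$ and $\Pi_{\mathcal X}(x-\eta_xg_x)$, so $(u,y)\in\mathcal K(x,y)$. The projection inequality $\langle g_x,G_x\rangle\ge\|G_x\|^2$ gives $\langle g_x,x-u\rangle>\epsilon\delta$, contradicting (15). The same argument with $v=y+\delta G_y/\|G_y\|$ bounds $G_y$. ∎

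### B.3 Proof of Theorem 2

The hypothesis on $\alpha$ says that $\alpha\le\gamma$. Suppose first that all estimates are accurate.

**The number of phases.** By Lemma 3, a phase starting at $x$ has a target of at least $V(x)+2\gamma$. No estimate at $x$ exceeds $V(x)+\gamma$, so the top-level call cannot return. A phase can therefore end only in Line 2 or Line 5.

The variable $\theta_0$ starts at no more than $V(x_0)+\gamma$. It drops by at least $\gamma$ with each new phase and is always at least $\inf V-H$. Since $V(x_0)-\inf V\le\Delta+LD_y$, there are $Q^{O(1)}$ phases.

**The size of a phase.** Within one call, $\theta$ stays in $[V(x)-H,V(x)+\gamma]$ and rises by at least $\gamma$ at each improvement. So the call makes at most $(H/\gamma+2)T=Q^{O(1)}$ recursive calls.

The target of each recursive call is $\theta-\gamma<\tau-\gamma$. A call with $\tau\le\theta_0-\gamma$ ends in Line 2 or Line 3 without recursing. The depth is therefore at most $H/\gamma+4$. The parameter choices give
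$$\frac{LD_y}\gamma=4000\kappa^2,\qquad\frac{\alpha M}{\mu\gamma}=\frac{4c_0\alpha\sqrt{d_y}L^2D_y}{\epsilon\gamma^2}=O\Big(\omega\kappa^3\frac L\epsilon\Big)=O(\kappa^4\omega).$$
Hence Line 5 is reached after at most $N=Q^{O(1+\min\{\kappa^2,\kappa^4\omega\})}$ estimates. The output is a GSSP by Lemma 4.

**Batch sizes.** Each new point $x$ is within $\delta$ of an earlier one. During the first $N$ estimates, all feasible points used are therefore within $(N+1)D_y$ of $(x_0,y_0)$.

We estimate $f(x,y)$ by averaging $F(x,y;\xi)-F(x_0,y_0;\xi)$, whose second moment is at most $(N+1)^2L^2D_y^2$. We estimate gradients by averaging the estimators of Section 2.3. In Line 4(d), each sample uses an independent uniform point of the segment.

By Chebyshev's inequality, a batch of $O(\kappa^4N^3)$ first-order calls makes an estimate accurate with conditional probability at least $1-1/(10N)$. In the zeroth-order case, a batch $d_x+d_y$ times larger suffices. A union bound shows that the first $N$ estimates are all accurate with probability at least $0.9$. The total cost is $O(\kappa^4N^4)$ first-order calls, which has the stated form. ∎

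### B.4 Proof of Corollary 3

Here $\kappa=\epsilon^{-2}$, $\gamma=\epsilon^4/4000$ and $\omega=\alpha\sqrt d/\epsilon^2$.

Apply Theorem 1 with $n=\lfloor c\epsilon^{-2}\rfloor$ for a small absolute constant $c>0$. This gives a lower bound of $2^{\Omega(\epsilon^{-2})}$ whenever
$$d\ge\epsilon^{-8}\qquad\text{and}\qquad\alpha\ge\epsilon^{-2}/\sqrt d.\tag{16}$$
The hypothesis of (b) implies (16), and Theorem 2 gives the upper bound in (b).

For (a), suppose first that $\beta\ge1/2$, and take $p=10$. For $\epsilon\le1/4$, we have $\alpha\le\gamma$ and $\kappa^4\omega\le1$. So Theorem 2 gives a polynomial bound.

Now suppose $\beta<1/2$, and let $p>0$ be arbitrary. Take $d=\lceil\epsilon^{-a}\rceil$ with $a=\max\{8,(p+2)/(1/2-\beta)\}$. Then $\alpha=\epsilon^pd^{-\beta}$ satisfies (16). As $\epsilon\to0$, the bound $2^{\Omega(\epsilon^{-2})}$ exceeds every polynomial in $d$ and $1/\epsilon$. ∎
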